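# Global Convergence of a Primal-Dual Newton Interior Point Method without a Bounded Multiplier Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita's global convergence theorem for the line search primal-dual Newton method assumes that the multiplier estimates stay bounded. We remove this assumption while keeping the Newton system. Only the step size rule, the penalty parameter update and a diagonal shift of the Hessian approximation are changed, and there is no restoration phase. For twice continuously differentiable problems with bounded primal iterates, we prove that the multipliers are bounded and the barrier KKT residual tends to zero, unless an iterate or an accumulation point violates an extended Mangasarian-Fromovitz condition. If this condition holds on a bounded tube determined by the starting point, a variant of the method finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ Newton steps. For a class of Newton methods that contains ours, no weaker open condition on the first order constraint data is sufficient. We also show that the original step size rule, with suitably chosen bounded Hessian approximations, can fail on a linear program that satisfies the condition everywhere.

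**Key words:** interior point method, primal-dual method, global convergence, bounded multipliers, Wächter-Biegler example

## 1 Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\ x\ge 0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^2$ and need not be convex. We study the simplest kind of primal-dual method. Each iteration solves one Newton system for the barrier Karush-Kuhn-Tucker (KKT) conditions and searches along its solution.

Yamashita [19, Theorem 3] proved that the accumulation points of such a method are barrier KKT points. His Assumption G requires a compact level set of the merit function, a Jacobian of full rank on that set, and bounded positive semidefinite Hessian approximations. It also requires that one fixed penalty parameter dominate all multiplier estimates. For the plain Newton system, which is the case $\bar\rho=\infty$ implemented in [19], this last requirement concerns the run and cannot be checked from the problem. Wächter and Biegler [17] showed that methods of this kind can indeed stall at an infeasible point of a well posed problem. See also [3]. Sporre and Forsgren [15] described how the multiplier steps diverge when such false convergence occurs.

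The convergence theorems known to us for the plain Newton system on nonconvex problems assume either a linear independence condition [8] or bounded multipliers [7, 19]. Stronger guarantees have been obtained by changing the direction, through composite steps [2], a restoration phase [18] or penalized subproblems [5, 6]. The closest of these methods is that of Hinder and Ye [11], whose multipliers are studied in [10]. It treats inequality constraints, alternates two kinds of direction and updates the slacks nonlinearly.

We determine how far the Newton direction alone can go. Call $x\ge0$ *regular* if the Jacobian $A(x)$ of $g$ has full row rank and

$$g(x)+A(x)d=0\quad\text{for some } d \text{ with } d_i>0 \text{ whenever } x_i=0. \tag{2}$$

At a feasible point this is the Mangasarian-Fromovitz constraint qualification (MFCQ). Our results are the following.

- If the primal iterates of our method are bounded, it can fail only by meeting or accumulating at an irregular point (Theorem 2). Boundedness of the multipliers and of the penalty parameter is a conclusion.
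- If a tube around $\{x\ge0: g(x)=tg(x_0),\ 0\le t\le1\}$ is bounded and regular, a variant of the method reaches an unscaled KKT residual $\varepsilon$ in $O(\varepsilon^{-2})$ Newton steps (Theorem 3).
- For the class of Newton methods described in Theorem 4, regularity cannot be replaced by a weaker open condition on $(x,g(x),A(x))$.
- Algorithm LS of [19], with its penalty parameter raised as needed, does not have the first property (Theorem 5).

Methods that change the direction can escape some irregular points. For inequality constrained problems, however, suitable initial slacks and small enough tolerances make our method converge whenever the maximal violation has a bounded level set and no stationary point in the relevant range (Corollary 1). This is the kind of guarantee obtained in [11]. The order $\varepsilon^{-2}$ is known for penalty methods [4], and a better order is known for Fritz John points when second derivatives and feasible iterates are used [12]. To our knowledge, no such bound was available for the infeasible Newton line search under a condition of Mangasarian-Fromovitz type. Our constants can be exponentially large in the inverse square of the regularity measure, and we make no claim about practical efficiency or local rates.

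Some ingredients are borrowed. A common step size in a wide neighborhood comes from linear programming [13], and our test on the constraint residual resembles the funnel of [9]. Diverging multipliers are read as certificates in [11, 15, 16]. The new ingredient is the estimate in Lemmas 2 and 3, which controls the effect of constraint curvature along the whole path without assuming that the iterates converge.

Section 2 introduces the Newton system and regular points. Section 3 bounds the multipliers. Section 4 states the line search algorithm and proves its convergence. Section 5 contains the two negative results.

**Notation.** The subscripts $j,k,l$ count iterations and $i$ denotes a component. Transposition is written with the superscript $t$, and $\|\cdot\|$ is the Euclidean norm. We put $e=(1,\dots,1)^t$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $g_k=g(x_k)$ and $A_k=A(x_k)$.

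## 2 Primal-dual interior point method

Write $w=(x,y,z)$ and $u=(y,z)$, and let $L(w)=f(x)-y^tg(x)-z^tx$. Define

$$r(w,\mu)=\begin{pmatrix}\nabla f(x)-A(x)^ty-z\\ g(x)\\ XZe-\mu e\end{pmatrix}.$$

A zero of $r(\cdot,0)$ with $x,z\ge0$ is a KKT point. For $\mu>0$, a zero of $r(\cdot,\mu)$ with $x,z>0$ is a barrier KKT point. Given a symmetric positive semidefinite matrix $G$, the Newton system of [19] is

$$G\Delta x-A(x)^t\Delta y-\Delta z=-\nabla_xL(w),\qquad A(x)\Delta x=-g(x),\qquad Z\Delta x+X\Delta z=\mu e-XZe. \tag{3}$$

It has a unique solution when $x,z>0$ and $A(x)$ has full row rank. Put $\tilde y=y+\Delta y$ and $F_B(x)=f(x)-\mu\sum_i\log x_i$. Elimination of $\Delta z$ gives

$$(G+X^{-1}Z)\Delta x-A(x)^t\tilde y=-\nabla F_B(x), \tag{4}$$

and therefore

$$Q:=\Delta x^t(G+X^{-1}Z)\Delta x=-\nabla F_B(x)^t\Delta x-\tilde y^tg(x). \tag{5}$$

For a fixed $M>1$, the iterates will lie in

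$$\mathcal N(\mu)=\{w: x>0,\ \mu/M\le x_iz_i\le M\mu \text{ for all } i\}.$$

Every $x>0$ can serve as a starting point, with $z=\mu X^{-1}e$.

We measure regularity at $x\ge0$ by

$$\chi(x)=\min\big\{\|A(x)^ty+z\|+x^tz+\max(y^tg(x),0)\ :\ \|(y,z)\|=1,\ z\ge0\big\}.$$

This function is continuous. It vanishes exactly when there is a *certificate* at $x$, that is, a pair with

$$(y,z)\ne0,\qquad A(x)^ty+z=0,\qquad z\ge0,\qquad x^tz=0,\qquad y^tg(x)\le0. \tag{6}$$

Every certificate has $y\neq0$.

**Lemma 1** *A point $x\ge0$ is regular if and only if $\chi(x)>0$. Moreover, $\|A(x)^ty\|\ge\chi(x)\|y\|$ for all $y$.*

*Proof.* For the inequality, take $z=0$ and choose the sign of $y$ so that $y^tg(x)\le0$.

Suppose that $x$ is regular and (6) holds. With $d$ from (2), we have $0=d^t(A(x)^ty+z)=-y^tg(x)+z^td$. Both terms are nonnegative, so $z^td=0$. This forces $z=0$ and then $y=0$, a contradiction.

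Conversely, let $\chi(x)>0$. Then $A(x)$ has full row rank. Let $\mathcal D=\{d: d_i>0\text{ whenever }x_i=0\}$. If $-g(x)$ were outside the convex cone $A(x)\mathcal D$, some $y\ne0$ would satisfy $y^tA(x)d\le0\le-y^tg(x)$ for all $d\in\mathcal D$. Then $(y,-A(x)^ty)$ would be a certificate. □

Regularity will be needed only on a closed *tube*

$$T(x_0,\delta)=\{x\ge0:\ \|g(x)-tg(x_0)\|\le\delta\text{ for some }t\in[0,1]\}.$$

The outer iteration is that of [19], with a rescaling of $z$ that preserves the neighborhood.

**Algorithm IP**

**Step 0.** (Initialize) Choose $\varepsilon,M_c,\mu_0>0$, $\tau\in(0,1)$ and $w^0\in\mathcal N(\mu_0)$. Set $p=0$.

**Step 1.** (Inner iteration) Starting from $w^p$, find $\bar w^p\in\mathcal N(\mu_p)$ with $\|r(\bar w^p,\mu_p)\|\le M_c\mu_p$.

**Step 2.** (Termination) Stop if $\|r(\bar w^p,0)\|\le\varepsilon$.

**Step 3.** (Update) Set $\mu_{p+1}=\tau\mu_p$ and $w^{p+1}=(\bar x^p,\bar y^p,\tau\bar z^p)$. Increase $p$ by one and return to Step 1. □

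## 3 Admissible steps and multipliers

The results of this section do not depend on a merit function. Fix $0<\mu\le\bar\mu$ and parameters $\delta,\kappa>0$, $\sigma\ge0$ and $K\ge\sigma+\kappa$. Let $w_0\in\mathcal N(\mu)$ and $\omega_0\ge\max\{1,\|u_0\|\}$. Consider the iteration

$$w_{k+1}=w_k+\alpha_k\Delta w_k,\qquad 0<\alpha_k\le1,\qquad \omega_{k+1}=\max\{\omega_k,\|u_{k+1}\|\}. \tag{7}$$

Here $\Delta w_k$ solves (3) at $w_k$ with a symmetric matrix $G_k$ such that

$$\big(\sigma+\kappa(\omega_k-\omega_0)\big)I\preceq G_k\preceq K\omega_kI. \tag{8}$$

For example, one may add $(\sigma+\kappa(\omega_k-\omega_0))I$ to any positive semidefinite approximation of norm $O(\omega_k)$. When $\sigma=0$, nothing is added until the multipliers exceed $\omega_0$.

A finite or infinite sequence of this form is called *admissible* if every step satisfies

$$w_{k+1}\in\mathcal N(\mu),\qquad \|u_{k+1}\|\le2\omega_k,\qquad \|g_{k+1}-(1-\alpha_k)g_k\|\le\alpha_k\delta_k, \tag{9}$$

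where $\{\delta_k\}$ is nonincreasing and $0<\delta_k\le\delta\omega_0/\omega_k$.

For $j\le k$ put $\pi_{jk}=\prod_{l=j}^{k-1}(1-\alpha_l)$. Then $\sum_{l=j}^{k-1}\alpha_l\pi_{l+1,k}=1-\pi_{jk}$, and the last test in (9) gives

$$\|g_k-\pi_{jk}g_j\|\le\delta_j\qquad(j<k). \tag{10}$$

In particular, all $x_k$ lie in $T(x_0,\delta)$.

Suppose from now on that the $x_k$ lie in $[0,R]^n$. The letter $C$ denotes positive constants that depend only on $f$, $g$, $R$, $\bar\mu$, the fixed parameters of the method and an upper bound for $\omega_0$. *They may depend on $\mu$ only when $\sigma=0$.* We use bounds for $f$, $g$ and their first two derivatives on $[0,2R]^n$.

Write $r_k=r(w_k,\mu)$ and $h_k=X_k^{-1}\Delta x_k$, and let $Q_k$ be given by (5). Then

$$\|h_k\|^2\le MQ_k/\mu,\qquad \omega_k\|\Delta x_k\|^2\le CQ_k,\qquad \|r_k\|\le C\omega_k. \tag{11}$$

The first bound follows from $\Delta x^tX^{-1}Z\Delta x=\sum_ix_iz_ih_i^2$. For the second, put $\sigma'=\sigma+\mu/(MR^2)$. The least eigenvalue of $G_k+X_k^{-1}Z_k$ is at least

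$$\sigma'+\kappa(\omega_k-\omega_0)\ge\min\{\kappa,\sigma'/\omega_0\}\,\omega_k.$$

The third bound follows from $\|u_k\|\le\omega_k$ and $\omega_k\ge1$.

By (11) we have $|\nabla F_B(x_k)^t\Delta x_k|\le C\|\Delta x_k\|+\mu\sqrt n\|h_k\|\le C\sqrt{Q_k}$. Hence (5) yields

$$\tfrac12Q_k\le C-\tilde y_k^tg_k. \tag{12}$$

**Lemma 2** *Put $\phi_k=-y_k^tg_k$. Each step of an admissible sequence in $[0,R]^n$ satisfies*

$$\|r_{k+1}\|\le(1-\alpha_k)\|r_k\|+C\alpha_k\sqrt{\omega_kQ_k}, \tag{13}$$

$$\tfrac12\alpha_kQ_k\le\phi_{k+1}-(1-\alpha_k)\phi_k+C\alpha_k(1+\omega_k\|g_k\|). \tag{14}$$

*Proof.* By (3), the three blocks of $r_{k+1}-(1-\alpha_k)r_k$ are

$$-\alpha_kG_k\Delta x_k+\nabla f(x_{k+1})-\nabla f(x_k)-(A_{k+1}-A_k)^ty_{k+1},$$

$$g_{k+1}-g_k-\alpha_kA_k\Delta x_k,\qquad\text{and}\qquad \alpha_k^2\operatorname{diag}(\Delta x_k)\Delta z_k.$$

We have $\|G_k\|\le K\omega_k$, $\|y_{k+1}\|\le2\omega_k$ and $\alpha_k\|\Delta z_k\|\le3\omega_k$. So each block has norm at most $C\alpha_k\omega_k\|\Delta x_k\|$, and (11) gives (13).

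Next, $\alpha_k\tilde y_k=y_{k+1}-(1-\alpha_k)y_k$. This gives the identity

$$-\alpha_k\tilde y_k^tg_k=\phi_{k+1}-(1-\alpha_k)\phi_k-\alpha_ky_{k+1}^tg_k+y_{k+1}^t\big(g_{k+1}-(1-\alpha_k)g_k\big).$$

By (9), the last two terms are together at most $2\alpha_k(\omega_k\|g_k\|+\delta\omega_0)$. Now (14) follows from (12). □

The estimate $\tilde y_k$ may be far larger than $\omega_k$, but it does not appear in (14). Summing (14) shows that a large growth of the multipliers, with little progress toward feasibility, produces an approximate certificate.

**Lemma 3** *For $j<k$, put $\theta_{jk}=\|g_j\|-\|g_k\|+2\delta\omega_0/\omega_j$. In the setting of Lemma 2, $\theta_{jk}\ge0$ and*

$$\pi_{jk}\|x_k-x_j\|\le C\sqrt{(1-\pi_{jk})\,\omega_k/\omega_j}. \tag{15}$$

*There is a constant $C_1$ of the same kind as $C$ such that, whenever $\|u_k\|=\omega_k$,*

$$\chi(x_k)\le C_1\Big(\frac{\omega_j}{\omega_k}+\sqrt{\theta_{jk}}\Big). \tag{16}$$

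*Proof.* Write $\pi=\pi_{jk}$, $\theta=\theta_{jk}$, $\lambda_l=\alpha_l\pi_{l+1,k}$ and $b=\|g_j\|+\delta\omega_0/\omega_j$. All sums run over $j\le l<k$. Clearly $b\le C$, $\theta\le C$ and $\omega_kb\ge\delta$. By (10), $\|g_l\|\le b$ for $j\le l\le k$, and $\pi\|g_j\|\ge\|g_k\|-\delta\omega_0/\omega_j$. The latter inequality gives

$$0\le(1-\pi)b\le\theta. \tag{17}$$

Multiply (14) at step $l$ by $\pi_{l+1,k}$ and sum. The terms in $\phi$ telescope, so

$$0\le\tfrac12\sum\lambda_lQ_l\le\phi_k-\pi\phi_j+C(1-\pi)\omega_kb.$$

Since $|\phi_k|\le\omega_kb$ and $|\phi_j|\le\omega_jb$, we obtain

$$\sum\lambda_lQ_l\le C\omega_kb,\qquad y_k^tg_k\le C\omega_j+C\omega_k\theta. \tag{18}$$

As $\sum\lambda_l=1-\pi$, the Cauchy-Schwarz inequality gives

$$\sum\lambda_l\sqrt{Q_l}\le C\sqrt{(1-\pi)\,\omega_kb}. \tag{19}$$

This proves (15), because $\pi\alpha_l\le\lambda_l$ and $\|\Delta x_l\|\le C\sqrt{Q_l/\omega_j}$.

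Iterating (13) and using (11), (17) and (19), we find

$$\|r_k\|\le\|r_j\|+C\sqrt{\omega_k}\sum\lambda_l\sqrt{Q_l}\le C\omega_j+C\omega_k\sqrt\theta.$$

If $\|u_k\|=\omega_k$, we insert $u_k/\omega_k$ in the definition of $\chi$ and get

$$\omega_k\chi(x_k)\le\|r_k\|+\|\nabla f(x_k)\|+nM\mu+\max(y_k^tg_k,0).$$

Together with (18), $\omega_j\ge1$ and $\theta\le C\sqrt\theta$, this proves (16). □

**Theorem 1** *Consider an admissible sequence with all $x_k$ in $[0,R]^n$.*

*(i) If $\chi(x_k)\ge\eta>0$ for all $k$, then $\omega_k\le(2\Lambda)^{N+1}\omega_0$ for all $k$, where*

$$\Lambda=\max\{2,\,2C_1/\eta\},\qquad N=(\|g_0\|+4\delta)(2C_1/\eta)^2.$$

*(ii) If $\omega_k\to\infty$, then $\chi(x_k)\to0$ along the infinite set $J=\{k:\|u_k\|=\omega_k\}$.*

*Proof.* (i) Let $k_0=0$, and let $k_{l+1}$ be the first index, if there is one, with $\omega_{k_{l+1}}\ge\Lambda\omega_{k_l}$. At this index $\|u_{k_{l+1}}\|=\omega_{k_{l+1}}\le2\Lambda\omega_{k_l}$, by (7) and (9). Hence (16) gives $\theta_{k_lk_{l+1}}\ge(\eta/(2C_1))^2$. If $k_1,\dots,k_q$ exist, summation gives

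$$q\Big(\frac{\eta}{2C_1}\Big)^2\le\|g_0\|+2\delta\sum_{l\ge0}\Lambda^{-l}\le\|g_0\|+4\delta.$$

Thus $q\le N$. For the largest such $q$, every $\omega_k$ is less than $\Lambda\omega_{k_q}\le(2\Lambda)^{N+1}\omega_0$.

(ii) Here $\delta_j\to0$. By (10), $\limsup_k\|g_k\|\le\|g_j\|+\delta_j$ for every $j$, so $\|g_k\|$ converges. In (16), first let $k\to\infty$ in $J$ and then let $j\to\infty$. The right hand side tends to zero. □

## 4 Line search algorithm

For a fixed $\nu\in\{0,1\}$, we use the merit function

$$P(w;\rho)=F_B(x)+\rho\|g(x)\|_1+\nu\,y^tg(x).$$

For $\nu=0$ this is the barrier penalty function of [19]. The choice $\nu=1$ serves the complexity bound. Note that the sign of the added term is opposite to its sign in the Lagrangian.

The first order change of $P$ along a solution of (3) is

$$\Delta P=\nabla F_B(x)^t\Delta x-\rho\|g(x)\|_1+\nu(\Delta y-y)^tg(x).$$

By (5), it equals $-Q-\tilde y^tg-\rho\|g\|_1$ if $\nu=0$, and $-Q-2y^tg-\rho\|g\|_1$ if $\nu=1$. Put

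$$v_k=\|\tilde y_k\|_\infty\quad(\nu=0),\qquad v_k=2\|y_k\|_\infty+1\quad(\nu=1).$$

Then $\rho_k\ge v_k$ implies

$$\Delta P_k\le-Q_k-\nu\|g_k\|_1. \tag{20}$$

For $\nu=1$, the penalty parameter therefore has to dominate only the current multiplier.

**Algorithm NLS**

**Step 0.** (Initialize) Choose $w_0$, $\omega_0$ and the parameters of Section 3. Choose $\varepsilon',\rho_{-1}>0$ and $\beta,\varepsilon_0\in(0,1)$. Set $k=0$.

**Step 1.** (Termination) Stop if $\|r_k\|\le\varepsilon'$.

**Step 2.** (Direction) If $A_k$ does not have full row rank, stop at the irregular point $x_k$. Otherwise choose $G_k$ satisfying (8) and solve (3).

**Step 3.** (Parameters) Set $\rho_k=\rho_{k-1}$ if $\rho_{k-1}\ge v_k$, and $\rho_k=2v_k$ otherwise. Set $\delta_k=\delta\min\{\omega_0/\omega_k,\ \rho_{-1}/\rho_k\}$.

**Step 4.** (Step size) Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ for which $w_{k+1}=w_k+\alpha_k\Delta w_k$ satisfies (9) and

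$$P(w_{k+1};\rho_k)-P(w_k;\rho_k)\le\varepsilon_0\alpha_k\Delta P_k. \tag{21}$$

**Step 5.** (Update) Define $\omega_{k+1}$ by (7). Increase $k$ by one and return to Step 1. □

In the next three lemmas, the primal iterates under consideration lie in $[0,R]^n$.

**Lemma 4** *Step 4 is finite, and $\alpha_k\ge1/(CE_k)$, where $E_k=(1+\rho_k)(1+Q_k/\mu)+\|\Delta u_k\|$.*

*Proof.* We drop the index $k$, except on $\delta_k$. It suffices to show that every $\alpha\in(0,1]$ passes all tests once $\alpha E$ is below a suitable constant $1/C$.

For such $\alpha$, (11) gives $\alpha\|h\|\le\frac12$. The trial segment is then positive and lies in $[0,2R]^n$. Also $\alpha\|\Delta u\|\le1\le\omega$, which gives the second test in (9).

By (3), $\Delta z_i=\mu/x_i-z_i-z_ih_i$. Since $w\in\mathcal N(\mu)$,

$$|\Delta z_i|\le z_i(M+|h_i|). \tag{22}$$

Hence $|\Delta x_i\Delta z_i|\le M^2\mu|h_i|+Q\le C(\mu+Q)$. The new complementarity product is

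$$(1-\alpha)x_iz_i+\alpha(\mu+\alpha\Delta x_i\Delta z_i).$$

For small $\alpha E$ it is a convex combination of two numbers in $[\mu/M,M\mu]$. This gives the first test.

By Taylor's theorem and (11),

$$\|g(x+\alpha\Delta x)-(1-\alpha)g(x)\|\le C\alpha^2Q/\omega. \tag{23}$$

Since $\delta_k\ge\delta\rho_{-1}/(\omega\rho)$ and $\rho Q\le\bar\mu E$, the third test holds for small $\alpha E$.

Finally, use (11), (23), $\|y+\alpha\Delta y\|\le2\omega$ and the inequality $-\log(1+s)\le-s+s^2$ for $|s|\le\frac12$. They give

$$P(w+\alpha\Delta w;\rho)-P(w;\rho)-\alpha\Delta P\le C\alpha^2(1+\rho)Q-\nu\alpha^2\Delta y^tg\le C\alpha^2E\,(Q+\nu\|g\|_1).$$

By (20), condition (21) holds when $C\alpha E\le1-\varepsilon_0$. □

The algorithm is thus well defined, and its sequence is admissible. Below, $C'$ denotes constants that may also depend on the numbers $\eta$, $\omega^*$ and $\rho^*$ appearing in the hypotheses.

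**Lemma 5** *Suppose that $\omega_k\le\omega^*$ and that $\|A_k^ty\|\ge\eta\|y\|$ for all $y$, where $\eta>0$. Then $\|\Delta u_k\|\le C'(1+\sqrt{Q_k/\mu})$ and $Q_k\le C'/\mu$.*

*Proof.* The bound for $\Delta z_k$ follows from (22) and (11). The bound for $\Delta y_k$ then follows from $A_k^t\Delta y_k=\nabla_xL(w_k)+G_k\Delta x_k-\Delta z_k$. Now (12) gives $Q_k\le C'(1+\sqrt{Q_k/\mu})$, which implies $Q_k\le C'/\mu$. □

**Lemma 6** *Suppose that $\omega_k\le\omega^*$ and $\rho_k\le\rho^*$ throughout a run. Then*

$$\sum_k\alpha_kQ_k\le C',\qquad \sum_k\alpha_k\|r_k\|^2\le C'.$$

*If moreover $\sum_k\alpha_k=\infty$, then $r_k\to0$.*

*Proof.* We have $\mu/(M\omega^*)\le(x_k)_i\le R$, so $|P(w_k;\rho)|\le C'$ for $0<\rho\le\rho^*$. The changes of the penalty parameter raise $P$ by at most $\rho^*\sup_k\|g_k\|_1$ in total. Summing (21) and using (20) gives the first bound.

By (13) and the convexity of the square,

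$$\|r_{k+1}\|^2\le(1-\alpha_k)\|r_k\|^2+C'\alpha_kQ_k.$$

Summation gives the second bound. The same inequality shows that $\|r_k\|$ converges. Its limit must be zero if $\sum_k\alpha_k=\infty$. □

We can now prove the main theorem.

**Theorem 2** *Let $f$ and $g$ be of class $C^2$, and let $\nu\in\{0,1\}$ and $\sigma\ge0$. Suppose that Algorithm NLS, with Step 1 omitted, generates an infinite sequence and that $\{x_k\}$ is bounded. Then exactly one of the following holds.*

*(a) $\sum_k\alpha_k=\infty$, the sequence $\{w_k\}$ is bounded and $\rho_k$ is eventually constant. In this case $r(w_k,\mu)\to0$, and every accumulation point of $\{w_k\}$ is a barrier KKT point.*

*(b) $\sum_k\alpha_k<\infty$. In this case every accumulation point of $\{x_k\}$ is irregular.*

*(c) $\sum_k\alpha_k=\infty$ and $\omega_k+\rho_k\to\infty$. In this case $g(x_k)\to0$, and MFCQ fails at some accumulation point of $\{x_k\}$.*

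*In particular, if $T(x_0,\delta)$ is bounded and consists of regular points, then the algorithm never stops in Step 2 and (a) holds.*

*Proof.* The sequences $\omega_k$ and $\rho_k$ are nondecreasing, and every change of $\rho_k$ at least doubles it. So the three cases are exclusive and exhaustive. We shall use the following fact.

(∗) *If $\omega_k$ is bounded and $A$ has full row rank at all accumulation points of $\{x_k\}$, then $\rho_k$ is bounded and $\inf_k\alpha_k>0$.*

Indeed, each $A_k$ also has full row rank, so Lemma 5 applies with one $\eta$ for all $k$. It bounds $Q_k$ and $\Delta u_k$, hence $v_k$ and $\rho_k$. Lemma 4 then bounds $\alpha_k$ from below.

In case (a), Lemma 6 gives $r_k\to0$. A bounded subset of $\mathcal N(\mu)$ has all $x_i$ and $z_i$ bounded away from zero. Thus every accumulation point is a barrier KKT point.

In case (b), $1-\pi_{jk}\le\sum_{l\ge j}\alpha_l$, which tends to zero as $j\to\infty$. If $\omega_k$ is bounded, (15) shows that $\{x_k\}$ is a Cauchy sequence. By (∗), $A$ is rank deficient at its limit, so the limit is irregular. If $\omega_k\to\infty$, let $j(k)$ be the largest element of $J$ not exceeding $k$. Then $j(k)\to\infty$ and $\omega_k=\omega_{j(k)}$, so (15) gives $\|x_k-x_{j(k)}\|\to0$. Theorem 1(ii) and the continuity of $\chi$ show that $\chi$ vanishes at every accumulation point.

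In case (c), $\delta_j\to0$, and $\pi_{jk}\to0$ as $k\to\infty$ for each $j$. So (10) gives $g_k\to0$. An irregular accumulation point exists by Theorem 1(ii) if $\omega_k\to\infty$, and by (∗) otherwise. This point is feasible, so it violates MFCQ.

The last assertion follows because all $x_k$ lie in the closed set $T(x_0,\delta)$. □

Assumption G of [19], imposed on this algorithm with $\nu=0$, is a special case of the hypotheses leading to (a). Under it the penalty parameter never changes. The iterates then stay in a compact subset of the open orthant on which $A$ has full rank, and all such points are regular. The multipliers are also bounded in advance. Hence, with $\sigma=0$ and large $\omega_0$ and $K$, condition (8) asks only for bounded positive semidefinite matrices.

We turn to the complete method. Step 1 of Algorithm IP is carried out by Algorithm NLS with $\varepsilon'=M_c\mu_p$ and $\omega_0=\max\{\bar\omega,\|u^p\|\}$. The number $\bar\omega\ge1$ and all other parameters are the same in every call.

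**Assumption R** The tube $\Omega=T(x^0,\delta+M_c\mu_0)$ is bounded and consists of regular points. □

This assumption involves only the constraints, the starting point and the tolerances.

**Theorem 3** *Let $f$ and $g$ be of class $C^2$, and let Assumption R hold.*

*(i) Every call of Algorithm NLS ends in its Step 1. If the termination test of Algorithm IP is omitted, then $\{\bar w^p\}$ is bounded and all its accumulation points are KKT points of (1).*

*(ii) Let also $\nu=1$ and $\sigma>0$. Then the multipliers and penalty parameters are bounded uniformly over all calls. For $0<\varepsilon\le1$, Algorithm IP stops after at most $C^*\varepsilon^{-2}$ solutions of (3), where $C^*$ depends neither on $\varepsilon$ nor on the choice of the matrices in (8).*

*Proof.* (i) Each call starts at $x^0$ or at a point with $\|g\|\le M_c\mu_0$. By (10), its iterates lie in $\Omega$. Theorem 2 shows that the call ends in Step 1.

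Put $\eta=\min_\Omega\chi>0$. The definition of $\chi$ gives

$$\eta\|\bar u^p\|\le\max_\Omega\|\nabla f\|+(M_c+nM)\mu_0+M_c\mu_p\|\bar u^p\|.$$

This bounds $\bar u^p$ as soon as $M_c\mu_p\le\eta/2$. The finitely many earlier outputs are bounded in terms of the data by Theorem 1(i). Finally,

$$\|r(\bar w^p,0)\|\le(M_c+\sqrt n)\mu_p, \tag{24}$$

which proves (i).

(ii) By the proof of (i), the numbers $\omega_0$ have a common upper bound. Since $\sigma>0$, the constants $C$ and $C_1$, with $\bar\mu=\mu_0$, can be taken the same in all calls. Theorem 1(i) gives a common bound $\omega^*$ for $\omega_k$. Since $\nu=1$, we have $\rho_k\le\max\{\rho_{-1},4\omega^*+2\}$. Lemmas 1, 4 and 5 now give

$$\alpha_k\ge\frac1{C'(1+Q_k/\mu_p)},$$

with $C'$ independent of $p$.

A step with $Q_k>\mu_p$ has $\alpha_kQ_k\ge\mu_p/(2C')$. Every other step has $\alpha_k\|r_k\|^2\ge(M_c\mu_p)^2/(2C')$. By Lemma 6, call $p$ takes $O(\mu_p^{-2})$ steps, uniformly in $p$. By (24), the last call has $p=0$ or $\mu_p>\tau\varepsilon/(M_c+\sqrt n)$. Summing the geometric series proves (ii). □

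Assumption R takes a familiar form for the constraints $c(x)\ge0$, $x\ge0$, with $c$ of class $C^2$. We write them as $g(x,s)=c(x)-s=0$, $(x,s)\ge0$, and put $\psi(x)=\max_i(-c_i(x))$. A point $x\ge0$ is *stationary* for $\psi$ if some convex combination $z$ of the vectors $-\nabla c_i(x)$ with $-c_i(x)=\psi(x)$ satisfies $z\ge0$ and $x^tz=0$. The choice of slacks in part (ii) below follows [11].

**Corollary 1** *Assumption R holds in each of the following cases, whatever the objective function.*

*(i) The $c_i$ are concave, the feasible set is bounded, and $c(x^*)>0$ for some $x^*>0$. The positive starting point and the parameters are arbitrary.*

*(ii) The initial slacks are $s^0=c(x^0)+\zeta e$ with $\zeta>\max\{\psi(x^0),0\}$. The set $\{x\ge0:\psi(x)\le\zeta+1\}$ is bounded, $\psi$ has no stationary point with value in $[0,\zeta]$, and $\delta+M_c\mu_0$ is sufficiently small.*

*Proof.* The Jacobian $(c'(x),-I)$ always has full row rank.

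(i) Take $d_x=x^*-x$ and $d_s=c(x)+c'(x)d_x-s$. Then $x+d_x>0$ and $s+d_s\ge c(x^*)>0$, so (2) holds everywhere. By convexity, all level sets of $\psi$ on the orthant are bounded. Hence every tube is bounded.

(ii) On the tube of radius zero, $c(x)-s=-t\zeta e$ with $t\in[0,1]$. A certificate there has $y=z_s\ge0$, $y\ne0$ and $z_x=-c'(x)^ty$. If $y_i>0$, then $s_i=0$, and so $-c_i(x)=t\zeta=\psi(x)$. Thus $x$ would be stationary with value in $[0,\zeta]$. Hence this tube is regular.

The tubes of radius at most one are compact, and they decrease to the tube of radius zero. The irregular points form a closed set, so all sufficiently thin tubes avoid it. □

## 5 Examples of failure

We first show that regularity cannot be weakened. The next theorem extends the phenomenon of [17] and allows arbitrary step size rules.

**Theorem 4** *Let $\hat x\ge0$ have a certificate $(\hat y,\hat z)$ with $\hat y^tg(\hat x)<0$, and let $A(\hat x)$ have full row rank. Suppose that $g$ is affine near $\hat x$, or that all $m\times m$ submatrices of $A(\hat x)$ are nonsingular. Fix $\mu$, $M$ and $K'$. Consider any sequence $w_k\in\mathcal N(\mu)$ with $x_{k+1}=x_k+\alpha_k\Delta x_k$ and $\alpha_k\ge0$, where $\Delta x_k$ comes from (3) with*

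$$G_k\succeq0,\qquad \|G_k\|\le K'(1+\lambda_{\min}(G_k)).$$

*For every $\varepsilon>0$ there is $\varepsilon_1>0$, independent of the sequence, such that $\|x_0-\hat x\|<\varepsilon_1$ implies $\|x_k-\hat x\|<\varepsilon$ for all $k$.*

The condition on $G_k$ covers both (8) and bounded positive semidefinite matrices.

*Proof.* We use the following consequence of the Cauchy-Binet formula; see [1] for its least squares form. If $A$ has full row rank and $D$ is positive diagonal, then the minimizer of $d^tDd$ subject to $Ad=b$ is a convex combination of the basic solutions of $Ad=b$.

Under either hypothesis, the basic solutions of $A(x)d=-g(x)$ are bounded on a small ball around $\hat x$. So the minimizer $d^0$ for $D=X^{-1}Z$ is bounded there. Put $H=G+D$ and $d^1=\Delta x-d^0$. Then $A(x)d^1=0$ and $(d^1)^tDd^0=0$. With $\|d\|_H^2=d^tHd$, equation (4) gives

$$\|d^1\|_H^2=-\nabla F_B(x)^td^1-(d^1)^tGd^0\le C(1+\|G\|^{1/2})\|d^1\|_H,$$

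where $C$ may now depend on $\mu$ and on the ball. Since $\lambda_{\min}(H)\ge\lambda_{\min}(G)+1/C$, we obtain a bound $\|\Delta x\|\le C_2$ on the ball.

By (3) and (6),

$$\hat z^t\Delta x=\hat y^tg(x)+\hat y^t(A(x)-A(\hat x))\Delta x.$$

After decreasing $\varepsilon$, we therefore have $\|\Delta x\|\le C_2$ and $\hat z^t\Delta x\le-c_0<0$ whenever $\|x-\hat x\|<\varepsilon$. If $x_0,\dots,x_k$ lie in this ball, then

$$0\le\hat z^tx_{k+1}\le\hat z^t(x_0-\hat x)-c_0\sum_{l\le k}\alpha_l.$$

Hence $\|x_{k+1}-\hat x\|\le(1+C_2\|\hat z\|/c_0)\|x_0-\hat x\|$. The assertion follows by induction. □

Regularity is a property of the triple $(x,g(x),A(x))$, and the regular triples form a relatively open set. Any larger relatively open set $\mathcal S$ contains a triple with a certificate. After subtracting a small positive multiple of $\hat y$ from the value of $g$, we may assume $\hat y^tg<0$.

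Consider the affine constraints with these data. Either (3) is singular everywhere, or Theorem 4 applies. In the second case, all runs that start near $\hat x$ stay away from feasibility, while their triples remain in a compact subset of $\mathcal S$. So no method of the class in Theorem 4 satisfies Theorem 2 with $\mathcal S$ in place of the regular triples.

We finally show that the bounded multiplier assumption cannot simply be deleted from [19, Theorem 3], even if every point is regular. Algorithm LS of [19] starts its Armijo search at $\min\{\gamma\alpha_{\max},1\}$, where $\alpha_{\max}$ is the primal step to the boundary. Its dual step size $\alpha_z\in[0,1]$ must satisfy, among other bounds,

$$(x_{k+1})_i(z_k+\alpha_z\Delta z_k)_i\ge\min\{\mu/M_L,\ (x_{k+1})_i(z_k)_i\}. \tag{25}$$

We take the values $\gamma=0.9995$, $\varepsilon_0=10^{-6}$ and $M_L=2.5$ used there. We treat the algorithm as displayed in [19], without the optional projection (48) of $\Delta z$. The symmetric zigzag below is modeled on Mascarenhas's example for affine scaling [14].

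**Theorem 5** *There is a linear program with $n=5$ and $m=3$ for which all points $x\ge0$ are regular, and all tubes and all level sets of the barrier penalty function are compact, with the following property. For a suitable $\mu$, starting point and bounded sequence $G_k\succeq0$, Algorithm LS with the direction (3) and any penalty parameters $\rho_k\ge\|\tilde y_k\|_\infty$ converges to an infeasible point.*

*Proof.* Let $S$ be the permutation matrix on $\mathbf R^4$ that exchanges components 1, 2 and components 3, 4. Put $\mu=1001$ and

$$\xi=(1,1000,3,3000)^t,\qquad d=\tfrac12S\xi-\xi=(499,-999.5,1497,-2998.5)^t,\qquad a_i=\frac{d_i-\mu}{\xi_i}.$$

Direct calculation gives

$$a^t\xi=a^tS\xi=-6006,\qquad a^td=a^tSd=3003,\qquad \sum_id_i^2/\xi_i=10^6+10^{-3}.$$

Write $x=(x',x_5)$ and take

$$f=0,\qquad g(x)=\big(a^tx'-3003,\ \ a^tSx'-3003,\ \ e^tx-100\big)^t.$$

The Jacobian has rank three, and $(1,1,s,s,98-2s)$ is feasible for some $s\in(21,22)$. The direction toward this point satisfies (2), so every $x\ge0$ is regular. The third constraint gives the compactness assertions.

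Consider an iterate $x=(\vartheta\xi,\,100-4004\vartheta)$, $z=e$, with $0<\vartheta\le10^{-3}$. Then $g(x)=-3003(1+2\vartheta)(1,1,0)^t$. Put

$$\Delta x=(1+2\vartheta)(d,2002),\qquad \tilde y=(1/\vartheta+1000,\,0,\,0)^t,\qquad q=A^t\tilde y+X^{-1}(\mu e-\Delta x).$$

We have $A\Delta x=-g(x)$. Also $q_i=1000a_i-2d_i/\xi_i$ for $i\le4$, and $|q_5|<11$. Thus $q$ is bounded independently of $\vartheta$, and

$$q^t\Delta x\ge3003000-2000001-11\cdot2002>9\cdot10^5.$$

The matrix $G=qq^t/(q^t\Delta x)$ is therefore positive semidefinite and uniformly bounded. Since $G\Delta x=q$, equation (4) holds, and $\Delta x$ is the Newton direction.

The step to the boundary is determined by $d_2/\xi_2=d_4/\xi_4=-\gamma$. The first trial step is therefore $\alpha=\vartheta/(1+2\vartheta)$, and it leads to

$$x^+=\big(\tfrac\vartheta2S\xi,\ 100-4004\tfrac\vartheta2\big).$$

Put $V=\rho\alpha\|g(x)\|_1=6006\rho\vartheta$. As $\rho\ge\|\tilde y\|_\infty>1/\vartheta$, we have $V\ge6006$. The barrier penalty function changes by at most $4\mu\log2-V<2776-V$. Its predicted change is

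$$-\mu\alpha e^tX^{-1}\Delta x-V>-997\mu-V>-10^6-V.$$

Since $2776-V<10^{-6}(-10^6-V)$, the Armijo test accepts $x^+$.

Finally, $\Delta z_3=(\mu-x_3-\Delta x_3)/x_3<0$, whereas $x_3^+z_3=1500\vartheta<\mu/M_L$. So (25) forces $\alpha_z=0$, and $z$ remains equal to $e$.

The problem is invariant under $S$ combined with the exchange of the first two constraints. The argument therefore repeats with $\vartheta/2$ in place of $\vartheta$. The iterates converge to $(0,0,0,0,100)$, where $g=(-3003,-3003,0)^t$. □

On the same linear program, alternative (a) of Theorem 2 holds for Algorithm NLS from every starting point in $\mathcal N(\mu)$.
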